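\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\title{Logistic regression with large peer groups:\\ the price of the interaction order is polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order Ising models describe binary outcomes on a network in which each individual responds to their own covariates and to the groups they belong to. Daskalakis, Dikkala and Panageas showed that one sample on $n$ nodes determines the $d$ regression coefficients and the strength of the peer effect up to error $2^{O(m)}\sqrt{d/n}$, where $m$ is the size of the largest group. They asked whether the exponential factor can be improved. We show that it can, and that the cost of large groups need not multiply the dimension. If the hypergraph has normalized squared weight $\kappa\in(0,1]$, the minimax error for large $n$ is of order $\sqrt{(d+\Gamma)/n}$, where $\Gamma=(2+m/\ell)^{\Theta(\ell)}$ and $\ell=\log(e/\kappa)$. For fixed $\kappa$ this is polynomial in $m$, and we determine the degree of the polynomial to leading order as $\kappa\to0$. The upper bound holds at every temperature, for weights of either sign, and is attained by a convex program. The proof combines a random-cluster representation, a local comparison with product measures, and Hadamard's three-circles theorem.
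\end{abstract}

\section{Introduction}\label{sec:intro}

Is it much harder to measure the influence of a classroom than the influence of a friend? People make choices in households, teams and committees, and the pull of such a group need not be a sum of pulls between pairs. Separating social influence from individual characteristics is a classical difficulty in econometrics~\cite{Man93}. Here we ask how this difficulty grows with the size of the groups.

We work in the model of Daskalakis, Dikkala and Panageas~\cite{DDP20}. Each node $i\in V=[n]$ has covariates $\vec x_i\in\R^d$. The groups are the hyperedges $\vec e\in E$ of a known hypergraph, with weights $w_{\vec e}$ and sizes between $2$ and $m$. We observe a \emph{single} vector $\vec y\in\{\pm1\}^n$ with law
\begin{equation}\label{eq:model}
\Pr[\vec y]\ \propto\ \exp\Big(\sum_{i\in V}(\theta^\top\vec x_i)y_i+\beta f(\vec y)\Big),
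\qquad f(\vec y)=\sum_{\vec e\in E}w_{\vec e}\vec y_{\vec e},\qquad \vec y_{\vec e}=\prod_{i\in\vec e}y_i,
\end{equation}
and want to recover the true parameters $(\theta_0,\beta_0)$. The main theorem of~\cite{DDP20} assumes bounded weighted degrees and $\sum_{|\vec e|=m}w_{\vec e}^2=\Omega(n)$, and bounds the error of the maximum pseudolikelihood estimator (MPLE) by
\[
2^{O(m)}\sqrt{d/n}.
\]
This guarantee is informative only for groups of size $O(\log n)$. The first open problem of~\cite{DDP20} asks whether the dependence on $m$ can be improved. We answer it with upper and lower bounds.

Call a hyperedge \emph{maximal} if no other hyperedge contains it. We measure the weight of the hypergraph by a number $\kappa$ such that $\sum_{\vec e\text{ maximal}}|\vec e|w_{\vec e}^2\ge\kappa n$. When weighted degrees are at most one we have $\kappa\le 1$, and a partition of $V$ into groups of unit weight has $\kappa=1$ for every $m$.

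\begin{theorem}[Informal]\label{thm:informal}
Suppose that weighted degrees are at most one, that the covariates are well conditioned, and that $\max_i|\theta_0^\top\vec x_i|+|\beta_0|\le\lambda$ for an arbitrary constant $\lambda$. For large $n$, the smallest error in $(\theta_0,\beta_0)$ that can be guaranteed with probability $99.9\%$ from one sample is of order
\[
\sqrt{\frac{d+\Gamma}{n}},\qquad\text{where}\quad \Gamma=\Big(2+\frac m\ell\Big)^{\Theta(\ell)},\quad \ell=\log\frac e\kappa .
\]
The upper bound is achieved in polynomial time. For fixed $\kappa$ the growth of $\Gamma$ in $m$ is polynomial, and its degree is
\[
(1+o(1))\,\frac{\log(1/\kappa)}{2\log\coth\lambda}\qquad\text{as }\kappa\to0 .
\]
\end{theorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:lower}.

\paragraph{Discussion of Main Result.}
For constant $\kappa$, the error falls from $2^{O(m)}\sqrt{d/n}$ to $O(\sqrt{(d+m^{O(1)})/n})$, and the required $n$ is polynomial in $m$. Groups of size $n^{c}$ are therefore allowed. The coefficient of $\sqrt{d/n}$ does not depend on $m$, so for $d\ge\Gamma$ we recover the rate of logistic regression with independent observations. For general $\kappa$ we always have $\Gamma\le 2^{O(m)}\kappa^{-O(1)}$, and $\Gamma=2^{o(m)}$ exactly when $\kappa=2^{-o(m)}$. An exponential cost is thus necessary only if the weight of the hypergraph is exponentially small.

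Our hypotheses are implied by those of~\cite{DDP20}. In particular, all maximal hyperedges count towards $\kappa$, whatever their size. Our main estimator is not the MPLE, but the same analysis shows that the MPLE too has error $m^{O(1)}\sqrt{d/n}$ for constant $\kappa$ (Corollary~\ref{cor:mple}).

\paragraph{Techniques.}
To tell $\beta$ from $\theta$, one must show that the gradient $\nabla f(\vec y)$ stays away from the span of the covariates. The parity argument of~\cite{DDP20} isolates a hyperedge one spin at a time and loses a constant factor at each spin. We treat a whole block of spins at once. If $\nabla f$ is nearly constant on a block, then the conditional law of the block is nearly a product measure, since $\nabla f$ determines that law. Under a product measure, the expectation of a polynomial is an analytic function of the biases. The three-circles theorem carries smallness from the actual biases to zero bias, where it contradicts Parseval's identity. The Blaschke factor behind this step also gives the hypergraphs in our lower bound.

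To separate $m$ from $d$, we use the interaction screening loss of Vuffray, Misra, Lokhov and Chertkov~\cite{VMLC16}. Its score turns out to be a conditional expectation of a weighted vector of isolated spins in the Edwards--Sokal coupling~\cite{ES88,Gri94}. Conditionally, those spins are independent and uniform, however large the groups are.

\subsection{More Related Work}

Single-sample estimation by pseudolikelihood goes back to Besag~\cite{Bes75}. For pairwise interactions on general networks it was developed in~\cite{Cha07a,BM18,GM20,DDP19}. Dagan, Daskalakis, Dikkala, Goel and Kandiros~\cite{DDDGK21} obtained the optimal dependence on the Frobenius norm of the interaction matrix, and~\cite{MNHBM24} treats sparse regression. These results concern $m=2$. For $m=2$ and $\kappa\to0$, the dependence on $\kappa$ in~\cite{DDDGK21} is sharper than ours. The idea of conditioning on some spins to make the others weakly dependent appears in~\cite{DDDK21}; the isolated spins play that role here.

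For higher-order interactions, Mukherjee, Son and Bhattacharya~\cite{MSB22} estimate the inverse temperature of a tensor model of fixed order. Miles and Bhattacharya~\cite{MB26} construct confidence intervals in sparse regression when the interactions are known and neighborhoods have bounded size. Mukherjee, Sen and Wu~\cite{MSW26} study joint estimation of the temperature and a constant field for cubic tensors, including dense ones. The order is bounded in all three papers, and we know of no earlier result that removes the factor $2^{O(m)}$ from~\cite{DDP20}. Higher-order models have also been learned from many independent samples~\cite{KM17,HKM17,VML20}.

Two further ingredients come from elsewhere. The three-circles and three-lines theorems were applied to polynomials with bounded coefficient sum in work on population recovery~\cite{MS13,DOS17,PSW17}. Our concentration bound for blocks uses Chatterjee's method of exchangeable pairs~\cite{Cha07b}.

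\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. The configuration $\vec y^{(j)}$ is $\vec y$ with spin $j$ flipped, and $\vec y_{-B}$ lists the spins outside $B$. A function on a cube has a Fourier expansion $G=\sum_S\hat G(S)\vec y_S$. The norm $\|\hat G\|_1=\sum_S|\hat G(S)|$ dominates $\max|G|$, is submultiplicative, and does not increase when variables are fixed. Under any product measure on a cube, the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\Var(G)\le\frac14\sum_j\E\big(G(\vec y)-G(\vec y^{(j)})\big)^2 .
\end{equation}
Under the uniform measure the right side equals $\frac12\sum_j\E(G(\vec y)-G(\vec y^{(j)}))_+^2$.

Throughout, $C$ and $c$ are positive constants that depend \emph{only on $\lambda$} and may change between occurrences. We set
\[
\rho=\tanh\lambda,\qquad K=\frac1{1-\rho},\qquad \ell=\log\frac e\kappa,\qquad \alpha=\frac{\log(1/\kappa)}{2\log(1/\rho)} .
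\]

\subsection{Ising Model and Inference}

Hyperedges are distinct subsets of $V$ with $2\le|\vec e|\le m$ and nonzero real weights. The maximal ones form the set $E^*$. Let $X$ be the $n\times d$ matrix with rows $\vec x_i^\top$, let $P$ be the orthogonal projection onto its column space, and let $F=I-P$. Put
\[
f_i(\vec y)=\sum_{\vec e\ni i}w_{\vec e}\vec y_{\vec e\setminus\{i\}},\qquad \vec f=(f_1,\dots,f_n)^\top,\qquad \vec u=X\theta_0+\beta_0\vec f .
\]
The function $f_i$ does not involve $y_i$, and $\E[y_i\mid\vec y_{-i}]=\tanh u_i$. Unless stated otherwise, probabilities refer to~\eqref{eq:model} at $(\theta_0,\beta_0)$.

\subsection{Assumptions}

\begin{assumption}[Bounded degree]\label{as:degree}
Every vertex $i$ satisfies $\sum_{\vec e\ni i}|w_{\vec e}|\le1$.
\end{assumption}

\begin{assumption}[Weight of maximal hyperedges]\label{as:weight}
For some $\kappa\in(0,1]$, $\sum_{\vec e\in E^*}|\vec e|\,w_{\vec e}^2\ge\kappa n$.
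\end{assumption}

\begin{assumption}[Parameters and features]\label{as:features}
For a known $\lambda>0$, the true parameter lies in
\[
\mathbb B=\{(\theta,\beta):\norm{X\theta}_\infty+|\beta|\le\lambda\}.
\]
Moreover $X^\top X\succeq nI$. We write $M=\max_i\norm{\vec x_i}$.
\end{assumption}

All of $m,\kappa,d,M$ may vary with $n$. Taking traces shows $M^2\ge d$. A bound $X^\top X\succeq c_1nI$ reduces to ours by rescaling $X$ and $\theta$, which multiplies the error by at most $\max(1,c_1^{-1/2})$.

The hypotheses of~\cite{DDP20} are a special case. Their bounds $|\beta_0|\le B$ and $\norm{\theta_0}\le\Theta$ give $\lambda=B+M\Theta$. Hyperedges of size $m$ are maximal, so their condition $\sum_{|\vec e|=m}w_{\vec e}^2\ge c_0n$ gives $\kappa=mc_0$. We do not need their bound on $\norm F_\infty$.

Define $A_{ij}=\sum_{\vec e\ni i,j}|w_{\vec e}|$ for $i\ne j$, and $A_{ii}=0$. This matrix is symmetric, and the assumptions give
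\begin{equation}\label{eq:A}
|f_i|\le1,\qquad |u_i|\le\lambda,\qquad |f_i(\vec y)-f_i(\vec y^{(j)})|\le2A_{ij},\qquad \sum_iA_{ij}\le m,\qquad\norm A\le m .
\end{equation}

\subsection{Screening Objective: Gradient and Hessian}\label{sec:objective}

Let $\psi$ be the $C^2$ function that equals $e^{-s}$ for $|s|\le\lambda$ and has constant second derivative on each of the two remaining half-lines. Then $e^{-\lambda}\le\psi''\le e^\lambda$, and $\psi''$ is $e^\lambda$-Lipschitz. Our estimator is
\begin{equation}\label{eq:estimator}
(\hat\theta,\hat\beta)\in\mathop{\mathrm{argmin}}_{(\theta,\beta)\in\R^{d+1}}L(X\theta+\beta\vec f),\qquad L(\vec v)=\sum_{i=1}^n\psi(y_iv_i).
\end{equation}
Since $L$ is strongly convex, a minimizer exists, and it is unique when $F\vec f\neq0$. At the true parameter,
\[
\nabla L(\vec u)=-\xi,\quad \xi_i=y_ie^{-y_iu_i},\qquad\qquad \nabla^2L(\vec u)=D=\mathrm{diag}(e^{-y_iu_i}).
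\]
The information about $\beta$ lies in the residual of $\vec f$ after a weighted regression on $X$:
\[
\vec b=(X^\top DX)^{-1}X^\top D\vec f,\qquad \vec t=\vec f-X\vec b .
\]
Since $\|D^{1/2}X\vec b\|\le\|D^{1/2}\vec f\|$, we have $\norm{X\vec b}\le e^\lambda\sqrt n$. Consequently
\begin{equation}\label{eq:t}
X^\top D\vec t=0,\qquad\norm{\vec b}\le e^\lambda,\qquad\norm{\vec t}_\infty\le CM,\qquad\norm{\vec t}\ge\norm{F\vec f}.
\end{equation}
We split the gradient into the two quantities
\[
U=\norm{P\xi},\qquad T=|\ip{\vec t}{\xi}|/\norm{\vec t}\quad(T=0\text{ if }\vec t=0).
\]
The following deterministic lemma reduces the problem to $U$, $T$ and $\norm{F\vec f}$.

\begin{lemma}[Consistency]\label{lem:consistency}
If $\norm{F\vec f}\ge\tau>0$, then
\[
\|(\hat\theta,\hat\beta)-(\theta_0,\beta_0)\|\le C\Big(\frac U{\sqrt n}+\frac T\tau+\frac{M(U^2+T^2)}{\tau^2}\Big).
\]
\end{lemma}

\begin{proof}
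Put $s=\hat\beta-\beta_0$ and $\vec z=\hat\theta-\theta_0+s\vec b$, so that
\[
\Delta:=X(\hat\theta-\theta_0)+s\vec f=X\vec z+s\vec t .
\]
The last two vectors are orthogonal with respect to $D$, so each has norm at most $e^\lambda\norm\Delta$. From $L(\vec u+\Delta)\le L(\vec u)$ and strong convexity,
\[
\tfrac12e^{-\lambda}\norm\Delta^2\le\ip\xi\Delta\le e^\lambda(U+T)\norm\Delta .
\]
Hence $\norm\Delta\le C(U+T)$.

Next, $\nabla L(\vec u+\Delta)=-\xi+D\Delta+\vec r$ with $|r_i|\le e^\lambda\Delta_i^2$. This gradient is orthogonal to $\vec t$, by optimality. Therefore $s\,\vec t^\top D\vec t=\ip{\vec t}\xi-\ip{\vec t}{\vec r}$, and~\eqref{eq:t} gives
\[
|s|\le C\big(T/\tau+M\norm\Delta^2/\tau^2\big).
\]
To finish, use $\|\hat\theta-\theta_0\|\le\norm{\vec z}+e^\lambda|s|\le e^\lambda(\norm\Delta/\sqrt n+|s|)$ and $\tau\le\norm{\vec f}\le\sqrt n$.
\end{proof}

Two tasks remain.
\begin{enumerate}
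\item[(I)] \emph{Concentration:} $U$ is of order at most $\sqrt d$ and $T$ of order at most $\sqrt m$ (Section~\ref{sec:gradient}).
\item[(II)] \emph{Strong convexity:} $\norm{F\vec f}^2\ge mn/\Gamma$ with high probability (Section~\ref{sec:convexity}).
\end{enumerate}

\section{The Screening Estimator: Concentration and Strong Convexity}

\begin{theorem}[Main (Formal)]\label{thm:main}
There is a number $\Gamma=\Gamma(m,\kappa,\lambda)$ with
\begin{equation}\label{eq:Gamma}
m\le\Gamma\le\min\Big\{\Big(2+\frac m\ell\Big)^{C\ell},\ \Big(\frac{Cm}\kappa\Big)^{\alpha+C}\Big\}
\end{equation}
for which the following holds under Assumptions~\ref{as:degree}--\ref{as:features}. If $\delta\in(0,1)$ and $n\ge C\Gamma^5M^6/\delta$, then with probability at least $1-\delta$ the estimator~\eqref{eq:estimator} satisfies
\[
\|(\hat\theta,\hat\beta)-(\theta_0,\beta_0)\|\le C\sqrt{\frac{d+\Gamma}{\delta n}} .
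\]
The same bound holds for the output of $C\log n$ steps of projected gradient descent, each of which takes polynomial time (Appendix~\ref{app:gd}).
\end{theorem}

\subsection{Concentration Results for the Gradient (I)}\label{sec:gradient}

We first enlarge the probability space. This is for the analysis only; the estimator uses no extra randomness. Write the exponent of~\eqref{eq:model} as $\sum_{\vec e\in\bar E}J_{\vec e}\vec y_{\vec e}$, where $\bar E$ consists of $E$ and all singletons, $J_{\vec e}=\beta_0w_{\vec e}$ for $\vec e\in E$, and $J_{\{i\}}=\theta_0^\top\vec x_i$. Let $\lambda_i=\sum_{\vec e\in\bar E,\,\vec e\ni i}|J_{\vec e}|\le\lambda$.

Given $\vec y$, form $\omega\subseteq\bar E$ by including each $\vec e$ independently with probability $1-\exp(-|J_{\vec e}|-J_{\vec e}\vec y_{\vec e})$. Let $R$ be the set of vertices that lie in no member of $\omega$, and put
\[
\zeta_i=e^{\lambda_i}y_i\mathbf 1\{i\in R\}.
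\]
We write $\E'$ and $\Var'$ for expectation and variance given $(\omega,\vec y_{-R})$.

\begin{lemma}[Isolated spins]\label{lem:isolated}
Given $(\omega,\vec y_{-R})$, the spins in $R$ are independent and uniform. Moreover $\xi=\E[\zeta\mid\vec y]$.
\end{lemma}

\begin{proof}
The probability of $(\vec y,\omega)$ is proportional to
\[
\prod_{\vec e\notin\omega}e^{-|J_{\vec e}|}\prod_{\vec e\in\omega}\big(e^{J_{\vec e}\vec y_{\vec e}}-e^{-|J_{\vec e}|}\big),
\]
which involves no spin in $R$. Also
$\Pr[i\in R\mid\vec y]=\prod_{\vec e\ni i}e^{-|J_{\vec e}|-J_{\vec e}\vec y_{\vec e}}=e^{-\lambda_i-y_iu_i}$.
\end{proof}

\begin{lemma}[Covariate directions]\label{lem:U}
We have $\E'\norm{P\zeta}^2\le e^{2\lambda}d$ and $\E U^2\le e^{2\lambda}d$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:isolated}, $\E'\norm{P\zeta}^2=\sum_{i\in R}e^{2\lambda_i}P_{ii}\le e^{2\lambda}d$. Jensen's inequality gives the second bound.
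\end{proof}

The direction $\vec t$ depends on the sample, and at low temperature even its length need not concentrate. It does concentrate once we condition on $(\omega,\vec y_{-R})$. This gives the next lemma, proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Peer direction]\label{lem:T}
Let $\tau>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
T\cdot\mathbf 1\{\norm{\vec t}\ge\tau\}\le C\Big(\sqrt{\frac m\delta}+\frac{m^{3/2}M^3}{\delta\tau}\Big).
\]
\end{lemma}

\subsection{Strong Convexity of the Objective (II)}\label{sec:convexity}

The goal of this section is the following.

\begin{lemma}[Curvature]\label{lem:curvature}
There is $\Gamma=\Gamma(m,\kappa,\lambda)$ satisfying~\eqref{eq:Gamma} such that
\[
\Pr\big[\norm{F\vec f}^2<mn/\Gamma\big]\le\Gamma^d\exp(-cn/\Gamma^4).
\]
\end{lemma}

\paragraph{Product measures.}
The density of a biased product measure on $N$ spins can be as small as $e^{-cN}$, so a pointwise comparison with the uniform measure loses an exponential factor. A bound on $\|\hat G\|_1$ makes the loss polynomial.

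\begin{lemma}[Continuation Lemma]\label{lem:continuation}
Let $G\ge0$ be a function of at most $N$ spins with $\|\hat G\|_1\le1$ and $\hat G(\emptyset)\ge\rho^k$, where $k\ge1$ is real. Let $\pi$ be a product measure with means $\mu_j\in[-\rho,\rho]$. Then for every real $p\ge2$,
\[
\E_\pi G\ \ge\ \Lambda(N,k,p):=\Big[C_0\Big(1+\frac{pN}k\Big)\Big]^{-\frac{kp}{2(p-1)}},\qquad C_0=\frac{4e^{2K^2}}{\rho^2}.
\]
\end{lemma}

\begin{proof}
For complex $z$ define
\[
\Phi(z)=\sum_S\hat G(S)\prod_{j\in S}\frac{z\mu_j}\rho=\E_{\mathrm{unif}}\Big[G\prod_j\Big(1+\frac{z\mu_jy_j}\rho\Big)\Big].
\]
Then $|\Phi|\le1$ on the closed unit disc, and $\Phi(0)\ge\rho^k$. The second expression shows that
\[
\Phi(\rho+h)=\E_\pi\Big[G\prod_j(1+h\chi_j)\Big],\qquad\chi_j=\frac{\mu_jy_j}{\rho(1+\mu_jy_j)} .
\]
Under $\pi$ the $\chi_j$ are independent and centered, and $|\chi_j|\le K$.

Let $r=\rho(1+pN/k)^{-1/2}$ and $|h|\le r$. We have $|1+h\chi_j|^2\le\exp(2\chi_j\operatorname{Re}h+r^2K^2)$, so Hoeffding's lemma gives
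\[
\E_\pi|1+h\chi_j|^p\le\exp\big(\tfrac12p^2r^2K^2+\tfrac12pr^2K^2\big)\le\exp(p^2r^2K^2).
\]
Since $0\le G\le1$ and $pNr^2\le k$, H\"older's inequality yields
\[
|\Phi(\rho+h)|\le\eta:=(\E_\pi G)^{1-1/p}e^{K^2k}.
\]

The map $\mathfrak b(z)=(\rho-z)/(1-\rho z)$ preserves the closed unit disc, and on that disc
\[
|\mathfrak b(z)-\rho|=\frac{(1-\rho^2)|z|}{|1-\rho z|}\le2|z| .
\]
Thus $|\Phi\circ\mathfrak b|$ is at most $\eta$ on $|z|=r/2$ and at most $1$ on $|z|=1$. As $r/2<\rho<1$, Hadamard's three-circles theorem gives
\[
\rho^k\le\Phi(0)=\Phi(\mathfrak b(\rho))\le\eta^{\log(1/\rho)/\log(2/r)} .
\]
Hence $\eta\ge(r/2)^k$, which rearranges to the claim.
\end{proof}

\paragraph{Lower bound on the conditional expectation.}
The conditional law of a block may be far from every product measure. The next proof shows that this can only happen when $\vec f$ fluctuates on the block, which is itself the desired conclusion.

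\begin{lemma}[Block Lemma]\label{lem:block}
Let $i\in B\subseteq V$ with $|B|\le N$, and suppose that
$\sum_{\vec e\in E^*:\,i\in\vec e\subseteq B}w_{\vec e}^2\ge4\rho^k$ for some $k\ge1$. For every $\vec a\in[-1,1]^n$, every $p\ge2$ and every value of $\vec y_{-B}$,
\[
\E\Big[\sum_{j\in B}(f_j-a_j)^2\ \Big|\ \vec y_{-B}\Big]\ge c\,\Lambda(N,k,p).
\]
\end{lemma}

\begin{proof}
Fix $\vec y_{-B}$. Let $\nu$ be the conditional law of the spins in $B$, let $g_j=f_j-a_j$, and let $\mathcal V=\sum_{j\in B}\E_\nu g_j^2$ be the quantity to be bounded. Let $\pi$ be the product measure on $\{\pm1\}^B$ with means $\tanh(\theta_0^\top\vec x_j+\beta_0a_j)\in[-\rho,\rho]$.

The function $\varphi=\sqrt{d\nu/d\pi}$ is proportional to $\exp\big(\frac{\beta_0}2(f-\sum_{j\in B}a_jy_j)\big)$. Hence $\varphi(\vec y^{(j)})=\varphi(\vec y)e^{-\beta_0y_jg_j}$ for $j\in B$. Since $|g_j|\le2$, inequality~\eqref{eq:ES} gives
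\[
\Var_\pi\varphi\le C\sum_{j\in B}\E_\pi[\varphi^2g_j^2]=C\mathcal V .
\]
As $\E_\pi\varphi^2=1$ and $0\le\E_\pi\varphi\le1$, we have $\E_\pi(1-\varphi)^2=2(1-\E_\pi\varphi)\le2\Var_\pi\varphi$. Therefore
\begin{equation}\label{eq:compare}
\E_\pi g_i^2\le2\E_\pi[g_i^2\varphi^2]+2\E_\pi[g_i^2(1-\varphi)^2]\le C\mathcal V .
\end{equation}

Now regard $g_i$ as a function on $\{\pm1\}^B$. It satisfies $\|\hat g_i\|_1\le2$. Take $\vec e\in E^*$ with $i\in\vec e\subseteq B$. A hyperedge $\vec e'\ni i$ contributes to $\hat g_i(\vec e\setminus\{i\})$ only if $\vec e'\cap B=\vec e$, and then $\vec e'=\vec e$ by maximality. The constant $a_i$ does not contribute, because $|\vec e|\ge2$. So $\hat g_i(\vec e\setminus\{i\})=w_{\vec e}$.

It follows that $G=g_i^2/4$ has $\|\hat G\|_1\le1$ and, by Parseval's identity, $\hat G(\emptyset)\ge\rho^k$. Lemma~\ref{lem:continuation} and~\eqref{eq:compare} complete the proof.
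\end{proof}

\paragraph{Selecting the blocks.}
From now on let $N=4m/\kappa$.

\begin{lemma}[Many blocks with little overlap]\label{lem:select}
There is $\gamma=\gamma(m,\kappa,\lambda)\in(0,1]$ with
\[
\gamma^{-1}\le\min\big\{(2+m/\ell)^{C\ell},\ (Cm/\kappa)^{\alpha+C}\big\},
\]
and there are sets $B_i\subseteq V$, $i\in\mathcal I$, with the following properties.
\begin{enumerate}
\item[(a)] $\kappa n/2\le|\mathcal I|\le n$, each $B_i$ has at most $N$ elements, and each vertex lies in at most $N$ of the $B_i$.
\item[(b)] $\E[\sum_{j\in B_i}(f_j-a_j)^2\mid\vec y_{-B_i}]\ge\gamma$ for all $i\in\mathcal I$, all $\vec a\in[-1,1]^n$ and all $\vec y_{-B_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $\kappa_i=\sum_{\vec e\in E^*,\,\vec e\ni i}w_{\vec e}^2$ lie in $[0,1]$ and sum to at least $\kappa n$. So $\mathcal I=\{i:\kappa_i\ge\kappa/2\}$ has at least $\kappa n/2$ elements. Call $\vec e\in E^*$ \emph{heavy} if $|w_{\vec e}|\ge\kappa/4$. By Assumption~\ref{as:degree}, the other hyperedges contribute at most $\kappa/4$ to $\kappa_i$. For $i\in\mathcal I$ the heavy ones therefore contribute at least $\kappa/4$.

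Let $H_i$ be the union of the heavy hyperedges containing $i$. There are at most $4/\kappa$ of them, so $|H_i|\le N$. Also $j\in H_i$ if and only if $i\in H_j$. Thus (a) holds for any choice of $B_i\subseteq H_i$. We consider two choices.

First, let $B_i$ be a single heavy hyperedge containing $i$. Apply Lemma~\ref{lem:block} with size bound $m$, $p=2$ and $k=1+\log(64/\kappa^2)/\log(1/\rho)$. Since $c\ell\le k\le C\ell$, the resulting lower bound is
\[
c\,[C_0(1+2m/k)]^{-k}\ge(2+m/\ell)^{-C\ell}.
\]

Second, let $B_i=H_i$. Apply Lemma~\ref{lem:block} with $k=1+\log(16/\kappa)/\log(1/\rho)\le2\alpha+C$ and $p=k+1$. The lower bound is at least
\[
c\,(3C_0N)^{-(k+1)/2}\ge(Cm/\kappa)^{-\alpha-C}.
\]
Use whichever choice gives the larger bound.
\end{proof}

The next lemma passes from conditional expectations to the sample itself. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}[Concentration over blocks]\label{lem:blocksum}
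Fix $\vec a\in[-1,1]^n$. Let $\phi_i=\sum_{j\in B_i}(f_j-a_j)^2$ and $W=\sum_{i\in\mathcal I}(\phi_i-\E[\phi_i\mid\vec y_{-B_i}])$. For all $x>0$,
\[
\Pr[W\le-x]\le\exp\big(-cx^2/(nN^5)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
Set
\[
\Gamma=\frac{64m^2}{\gamma\kappa^2},\qquad\tau=\sqrt{mn/\Gamma}.
\]
Since $m\le(1+m/\ell)^\ell$ and $1/\kappa\le e^\ell$, this $\Gamma$ satisfies~\eqref{eq:Gamma}.

Fix $\vec a\in[-1,1]^n$. The conditional expectations of the $\phi_i$ sum to at least $\gamma\kappa n/2$. By Lemma~\ref{lem:blocksum} with $x=\gamma\kappa n/4$,
\[
N\norm{\vec f-\vec a}^2\ge\sum_{i\in\mathcal I}\phi_i\ge\gamma\kappa n/4
\]
except with probability $\exp(-c\gamma^2\kappa^2n/N^5)\le\exp(-cn/\Gamma^4)$. The displayed inequality says that $\norm{\vec f-\vec a}\ge2\tau$. The same conclusion holds for any fixed $\vec a\in\R^n$, because truncating its coordinates to $[-1,1]$ can only bring it closer to $\vec f$.

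The ball of radius $\sqrt n$ in the column space of $X$ has a $\tau$-net of size at most $(1+2\sqrt n/\tau)^d\le\Gamma^d$. Take a union bound over the net. Since $P\vec f$ lies in the ball, outside the exceptional event we have $\norm{\vec f-P\vec f}\ge2\tau-\tau=\tau$.
\end{proof}

\paragraph{Putting it all together.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Gamma$ from Lemma~\ref{lem:curvature}, let $\tau=\sqrt{mn/\Gamma}$, and recall that $d\le M^2$ and $m\le\Gamma$. The hypothesis on $n$ makes the failure probability in Lemma~\ref{lem:curvature} at most $\delta/3$. It also ensures $\tau\ge mM^3/\sqrt\delta$. By Lemma~\ref{lem:U}, Markov's inequality, Lemma~\ref{lem:T} and~\eqref{eq:t}, with probability at least $1-\delta$ we have
\[
\norm{F\vec f}\ge\tau,\qquad U\le C\sqrt{d/\delta},\qquad T\le C\sqrt{m/\delta}.
\]
Lemma~\ref{lem:consistency} then bounds the error by
\[
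C\Big(\sqrt{\frac d{\delta n}}+\sqrt{\frac\Gamma{\delta n}}+\frac{M\Gamma(d+m)}{m\delta n}\Big).
\]
The last term is at most $2M\Gamma d/(\delta n)$. This is at most $2\sqrt{d/(\delta n)}$, since $\delta n\ge M^2\Gamma^2d$. The algorithmic claim is proved in Appendix~\ref{app:gd}.
\end{proof}

Lemma~\ref{lem:curvature} does not refer to the loss, so it applies to pseudolikelihood as well. The following consequence, proved in Appendix~\ref{app:proofs}, needs only a number of nodes linear in $d$ and no bound on $M$.

\begin{corollary}[Pseudolikelihood]\label{cor:mple}
Under Assumptions~\ref{as:degree}--\ref{as:features}, let $\delta\in(0,1)$ and $n\ge C\Gamma^5(d+\log(1/\delta))$. With probability at least $1-\delta$, the maximizer of $\prod_i\Pr_{\theta,\beta}[y_i\mid\vec y_{-i}]$ over $\mathbb B$ is within distance $C\Gamma\sqrt{d/(\delta n)}$ of $(\theta_0,\beta_0)$.
\end{corollary}

\section{Lower Bound: Hiding a Large Group}\label{sec:lower}

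A heavy hyperedge can be almost cancelled by many light hyperedges inside it. We use this to match both bounds in~\eqref{eq:Gamma}, the first up to the constant in its exponent and the second to leading order.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\lambda>0$, $m\ge2$, $\kappa\in(0,1]$ and $d\ge1$. There is a number
\[
\Gamma_-\ge\max\Big\{\Big(2+\frac m\ell\Big)^{c\ell},\ c_\kappa\,m^{\alpha-C\log(e\ell)}\Big\},
\]
where $c_\kappa>0$ depends only on $\kappa$ and $\lambda$, with the following property. For every sufficiently large multiple $n$ of $md$, there are a hypergraph and covariates satisfying Assumptions~\ref{as:degree}--\ref{as:features}, with $M=\sqrt d$, such that every estimator $(\tilde\theta,\tilde\beta)$ has
\[
\sup_{(\theta,\beta)\in\mathbb B}\ \Pr\nolimits_{\theta,\beta}\Big[\|(\tilde\theta,\tilde\beta)-(\theta,\beta)\|\ge c\sqrt{\frac{d+\Gamma_-}n}\,\Big]\ge\frac18 .
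\]
\end{theorem}

\begin{proof}
Divide $V$ into $d$ equal classes. For $i$ in class $k$, let $\vec x_i$ be $\sqrt d$ times the $k$th standard basis vector. Then $X^\top X=nI$. It suffices to prove the bounds $c\sqrt{d/n}$ and $c\sqrt{\Gamma_-/n}$ separately.

\emph{The term $d$.} This is Assouad's argument, and it works for any hypergraph. Take $\beta=0$ and $\theta$ uniform on $\{\pm1/(2\sqrt n)\}^d$. Changing one sign of $\theta$ changes the law of $\vec y$ by at most $1/2$ in Kullback--Leibler divergence, hence by at most $1/2$ in total variation. Every estimator therefore gets each sign wrong with probability at least $1/4$. With probability at least $1/8$ it gets at least $d/8$ signs wrong, and then its squared error is at least $d/(32n)$.

\emph{Hypergraphs from polynomials.} Call a real polynomial $q(z)=\sum_jq_jz^j$ \emph{admissible} if
\[
\deg q\le m-2,\qquad\sum_j|q_j|\le1,\qquad q_0\ge\sqrt\kappa .
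\]
Partition $V$ into blocks $B$ of size $m$, and set
\[
Q_B(\vec y)=\sum_jq_j\binom mj^{-1}\sum_{S\subseteq B,\,|S|=j}\vec y_S,\qquad f(\vec y)=\sum_BQ_B(\vec y)\prod_{i\in B}y_i .
\]
The hyperedges are sets $B\setminus S$ of size at least two, and their absolute weights sum to at most one in each block. The maximal hyperedges are the blocks, with weight $q_0$. So Assumptions~\ref{as:degree} and~\ref{as:weight} hold.

Write $q(z)=\sum_j\tilde q_j(z-\rho)^j$. The polynomial $Q_B$ is symmetric and multilinear, and $Q_B(z,\dots,z)=q(z)$. Hence
$Q_B=\sum_{S\subseteq B}\tilde q_{|S|}\binom m{|S|}^{-1}\prod_{i\in S}(y_i-\rho)$.
For independent spins of mean $\rho$ these products are orthogonal, so
\begin{equation}\label{eq:v}
v(q):=\E Q_B^2=\sum_j(1-\rho^2)^j\,\tilde q_j^2\binom mj^{-1}>0 .
\end{equation}

\emph{Two close parameters.} Let $\Gamma_-=m/v(q)$ and $s=\sqrt{\Gamma_-/(8n)}$. Let every coordinate of $\theta$ equal $(\lambda-s)/\sqrt d$. For large $n$ we have $s\le\min(1,\lambda)$, and both $(\theta,0)$ and $(\theta,s)$ lie in $\mathbb B$. The blocks are independent under both laws.

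Under $(\theta,0)$ the spins are independent, with mean $\tanh(\lambda-s)$, which tends to $\rho$. So $Y=Q_B\prod_{i\in B}y_i$ satisfies $\E_{\theta,0}Y^2\le2v(q)$ for large $n$. Since $|Y|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\mathrm{KL}\big(\Pr\nolimits_{\theta,0}\,\|\,\Pr\nolimits_{\theta,s}\big)=\frac nm\big(\log\E_{\theta,0}e^{sY}-s\,\E_{\theta,0}Y\big)\le\frac{2ns^2v(q)}m=\frac14 .
\]
By Pinsker's inequality the total variation distance is below $1/2$. Under one of the two laws, the error is thus at least $s/2$ with probability at least $1/4$. It remains to choose $q$, and we take the best of the candidates below.

\emph{The first bound on $\Gamma_-$.} The constant $q=\sqrt\kappa$ gives $\Gamma_-\ge m/\kappa\ge2^\ell$. If $m<4\ell$, this is at least $(2+m/\ell)^{\ell/3}$. If $m\ge4\ell$, take
\[
q(z)=\Big(\frac{\rho-z}{1+\rho}\Big)^r,\qquad r=\Big\lfloor\frac{\log(1/\kappa)}{2\log(1+1/\rho)}\Big\rfloor .
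\]
Here $r\le\ell\le m-2$ and $r+1\ge c\ell$, and $q$ is admissible. By~\eqref{eq:v},
\[
\Gamma_-\ge m\binom mr\ge(m/\ell)^{r+1}\ge(2+m/\ell)^{(r+1)/2}.
\]

\emph{The second bound on $\Gamma_-$.} Now let
\[
r=\Big\lfloor\alpha-\frac{\log(5K(1+\alpha))}{\log(1/\rho)}\Big\rfloor,\qquad\text{so that}\qquad r+1\ge\alpha-C\log(e\ell).
\]
We show that $\Gamma_-\ge c_\kappa m^{r+1}$. Since $\Gamma_-\ge m$, we may assume that $r\ge1$ and that $m$ is large in terms of $\kappa$ and $\lambda$.

On the unit circle, $\mathfrak b(z)=(\rho-z)/(1-\rho z)$ satisfies $|\mathfrak b|=1$ and $|\mathfrak b'|\le2K$. By Cauchy--Schwarz and Parseval, the Taylor coefficients $h_j$ of $\mathfrak b^r$ satisfy
\[
\sum_{j\ge0}|h_j|\le1+\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\Big(\sum_{j\ge1}j^2h_j^2\Big)^{1/2}\le1+3Kr\le4Kr .
\]
The Taylor coefficients of $(1-\rho z)^{-r}$ are absolutely summable. So this function has a Taylor polynomial $\mathcal T$, independent of $m$, for which the absolute values of the coefficients of
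\[
q(z)=\frac{(\rho-z)^r\,\mathcal T(z)}{5Kr}
\]
sum to at most one. Also $q_0=\rho^r/(5Kr)\ge\rho^\alpha=\sqrt\kappa$, so $q$ is admissible for large $m$. Since $\tilde q_j=0$ for $j<r$, formula~\eqref{eq:v} gives $v(q)\le m^{-r}/c_\kappa$, as required.
\end{proof}

\section{Conclusion}

For hypergraphs of fixed normalized weight, peer groups of size $m$ add a polynomial in $m$ to the effective dimension of single-sample logistic regression. Its degree lies between $\alpha-C\log(e\ell)$ and $\alpha+C$. The following questions remain.
\begin{itemize}
\item What is the exact degree for a given $\kappa$?
\item We have not optimized the condition $n\ge C\Gamma^5M^6/\delta$, which for $M\asymp\sqrt d$ is cubic in $d$. From what network size does the additive rate hold?
\item Our proofs use the bound on the Fourier coefficients of $f_i$ in Assumption~\ref{as:degree}. They do not address the second question of~\cite{DDP20}, on general Lipschitz functions $f$.
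\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Bes75} J. Besag. Statistical analysis of non-lattice data. \emph{The Statistician} 24, 1975.
\bibitem{BM18} B. B. Bhattacharya and S. Mukherjee. Inference in Ising models. \emph{Bernoulli} 24, 2018.
\bibitem{Cha07a} S. Chatterjee. Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35, 2007.
\bibitem{Cha07b} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 2007.
\bibitem{DDDGK21} Y. Dagan, C. Daskalakis, N. Dikkala, S. Goel and A. V. Kandiros. Statistical estimation from dependent data. \emph{ICML}, 2021. arXiv:2107.09773.
\bibitem{DDDK21} Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros. Learning Ising models from one or multiple samples. \emph{STOC}, 2021. arXiv:2004.09370.
\bibitem{DDP19} C. Daskalakis, N. Dikkala and I. Panageas. Regression from dependent observations. \emph{STOC}, 2019. arXiv:1905.03353.
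\bibitem{DDP20} C. Daskalakis, N. Dikkala and I. Panageas. Logistic regression with peer-group effects via inference in higher-order Ising models. \emph{AISTATS}, 2020. arXiv:2003.08259.
\bibitem{DOS17} A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
\bibitem{ES88} R. G. Edwards and A. D. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 1988.
\bibitem{GM20} P. Ghosal and S. Mukherjee. Joint estimation of parameters in Ising model. \emph{Ann. Statist.} 48, 2020.
\bibitem{Gri94} G. Grimmett. Potts models and random-cluster processes with many-body interactions. \emph{J. Stat. Phys.} 75, 1994.
\bibitem{HKM17} L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{NeurIPS}, 2017.
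\bibitem{KM17} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{Man93} C. F. Manski. Identification of endogenous social effects: the reflection problem. \emph{Rev. Econ. Stud.} 60, 1993.
\bibitem{MB26} J. Miles and S. Bhattacharya. Inference in high-dimensional logistic regression under tensor network dependence. arXiv:2603.20082, 2026.
\bibitem{MS13} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem{MNHBM24} Somabha Mukherjee, Z. Niu, S. Halder, B. B. Bhattacharya and G. Michailidis. Logistic regression under network dependence. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{MSB22} Somabha Mukherjee, J. Son and B. B. Bhattacharya. Estimation in tensor Ising models. \emph{Inf. Inference} 11, 2022. arXiv:2008.12882.
\bibitem{MSW26} Sumit Mukherjee, A. Sen and Q. Wu. Joint parameters estimation in cubic tensor model. arXiv:2607.29619, 2026.
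\bibitem{PSW17} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{COLT}, 2017. arXiv:1702.05574.
\bibitem{VML20} M. Vuffray, S. Misra and A. Y. Lokhov. Efficient learning of discrete graphical models. \emph{NeurIPS}, 2020.
\bibitem{VMLC16} M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NeurIPS}, 2016. arXiv:1605.07252.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Condition on $(\omega,\vec y_{-R})$, so that the spins in $R$ are independent and uniform. Define
\[
\bar{\vec b}=\E'\vec b,\qquad\bar{\vec t}=\vec f-X\bar{\vec b},\qquad\sigma^2=\E'\|\bar{\vec t}\|^2 .
\]

\emph{Step 1: $\vec t$ is close to $\bar{\vec t}$.} Let a superscript $(j)$ denote evaluation at $\vec y^{(j)}$, and put $\vec z=\vec b^{(j)}-\vec b$. The normal equations at $\vec y$ and at $\vec y^{(j)}$ give
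\[
X^\top D^{(j)}X\vec z=X^\top\big[D^{(j)}(\vec f^{(j)}-\vec f)+(D^{(j)}-D)\vec t\big].
\]
By~\eqref{eq:A}, $\|\vec f^{(j)}-\vec f\|_1\le2m$ and $\sum_i|D^{(j)}_{ii}-D_{ii}|\le e^\lambda(1+2\lambda m)$. By~\eqref{eq:t}, the vector in brackets has $\ell_1$ norm at most $CmM$. So the right side has Euclidean norm at most $CmM^2$. Taking the inner product with $\vec z$ gives
\[
e^{-\lambda}\norm{X\vec z}^2\le CmM^2\norm{\vec z}\le CmM^2\norm{X\vec z}/\sqrt n .
\]
Hence $\norm{X\vec z}\le CmM^2/\sqrt n$. Applying~\eqref{eq:ES} to each coordinate of $X\vec b$ and summing, we get
\begin{equation}\label{eq:step1}
\E'\|\vec t-\bar{\vec t}\|^2=\E'\|X(\vec b-\bar{\vec b})\|^2\le Cm^2M^4 .
\end{equation}

\emph{Step 2: $\norm{\vec t}$ is close to $\sigma$.} Let $\vec v=\bar{\vec t}/\|\bar{\vec t}\|$, or $\vec v=0$ if $\bar{\vec t}=0$. Flipping a spin $j\in R$ leaves $\bar{\vec b}$ unchanged, so
\[
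\|\bar{\vec t}\|-\|\bar{\vec t}^{(j)}\|\le\ip{\vec v}{\vec f-\vec f^{(j)}}\le2\sum_iA_{ij}|v_i| .
\]
The squares of the right sides sum to at most $4\norm A^2\le4m^2$. The one-sided form of~\eqref{eq:ES} gives $\Var'\|\bar{\vec t}\|\le2m^2$, and hence $0\le\sigma-\E'\|\bar{\vec t}\|\le\sqrt2\,m$. Together with~\eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
\E'(\norm{\vec t}-\sigma)^2\le Cm^2M^4 .
\end{equation}

\emph{Step 3: the score along $\bar{\vec t}$.} For $i\in R$, the function $g_i=e^{\lambda_i}\bar t_i$ is a polynomial of degree at most $m-1$ in the spins of $R\setminus\{i\}$. By Parseval and Cauchy--Schwarz,
\[
\E'\ip{\bar{\vec t}}\zeta^2=\sum_{S\subseteq R,\,|S|\le m}\Big(\sum_{i\in S}\hat g_i(S\setminus\{i\})\Big)^2\le m\sum_{i\in R}\E'g_i^2\le e^{2\lambda}m\sigma^2 .
\]
Let $T_1=|\ip{\bar{\vec t}}\zeta|/\sigma$, with $T_1=0$ if $\sigma=0$. Then $\E'T_1^2\le Cm$.

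\emph{Step 4: conclusion.} The vector $\vec t-\bar{\vec t}$ lies in the column space of $X$. On the event $\norm{\vec t}\ge\tau$ we therefore have
\[
\frac{|\ip{\vec t}\zeta|}{\norm{\vec t}}\le T_1+T_2,\qquad T_2:=\frac{T_1\big|\norm{\vec t}-\sigma\big|+\|\vec t-\bar{\vec t}\|\norm{P\zeta}}\tau .
\]
By Cauchy--Schwarz, \eqref{eq:step1}, \eqref{eq:step2} and Lemma~\ref{lem:U},
\[
\E T_2\le CmM^2(\sqrt m+\sqrt d)/\tau\le Cm^{3/2}M^3/\tau .
\]
Finally, $\vec t$ is a function of $\vec y$ and $\xi=\E[\zeta\mid\vec y]$, so
\[
T\cdot\mathbf 1\{\norm{\vec t}\ge\tau\}\le\E[T_1\mid\vec y]+\E[T_2\mid\vec y].
\]
Apply Markov's inequality to the square of the first term and to the second term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocksum}]
Write $\bar\phi_i=\E[\phi_i\mid\vec y_{-B_i}]$, and note that $0\le\phi_i\le4N$. We first bound the effect on $W$ of flipping the spin at a vertex $v$. Put $\eta_i=\sum_{j\in B_i}A_{jv}$. By~\eqref{eq:A} and Lemma~\ref{lem:select}(a), $\sum_{i\in\mathcal I}\eta_i\le Nm$.

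The flip changes $\phi_i$ by at most $8\eta_i$. If $v\in B_i$, it does not change $\bar\phi_i$. If $v\notin B_i$, it changes the conditional log-density of the block, up to an additive constant, by a function bounded by $2\lambda\eta_i$. Interpolate linearly between the two log-densities. For any function with values in $[0,4N]$, the derivative of its expectation along this path is a covariance, of absolute value at most $2N\cdot2\lambda\eta_i$. So $\bar\phi_i$ changes by at most $(8+4\lambda N)\eta_i$. Summing over $i$, one flip changes $W$ by at most $CN^2m\le CN^3$.

For a given $i\in\mathcal I$, obtain $\vec y'$ from $\vec y$ by resampling $B_i$ from its conditional law. The pair $(\vec y,\vec y')$ is exchangeable, and $|W(\vec y)-W(\vec y')|\le CN^4$. For real $s$,
\[
\E\big[(\phi_i-\bar\phi_i)e^{sW}\big]=\tfrac12\E\Big[\big(\phi_i(\vec y)-\phi_i(\vec y')\big)\big(e^{sW(\vec y)}-e^{sW(\vec y')}\big)\Big].
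\]
Since $|e^x-e^{x'}|\le\frac12|x-x'|(e^x+e^{x'})$, this is at most $CN^5|s|\,\E e^{sW}$ in absolute value. Summing over $i$ gives
\[
\Big|\frac{d}{ds}\log\E e^{sW}\Big|\le CnN^5|s| .
\]
Hence $\E e^{sW}\le\exp(CnN^5s^2)$ for all $s$, and the Chernoff bound completes the proof.
\end{proof}

We record an inequality that is used twice below. Suppose $\norm{F\vec f}\ge\tau>0$, and let $\Delta=X\theta+\beta\vec f$ for arbitrary $(\theta,\beta)$. Then $|\beta|\tau\le\norm{F\Delta}$ and $\norm{X\theta}\le\norm\Delta+|\beta|\sqrt n$. As $\tau\le\sqrt n$, it follows that
\begin{equation}\label{eq:invert}
\norm{(\theta,\beta)}\le\norm{X\theta}/\sqrt n+|\beta|\le3\norm\Delta/\tau .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:mple}]
Let $\varepsilon_i=y_i-\tanh u_i$. We bound the score by the argument of~\cite{Cha07a,DDP20}. Let $Q=\sum_iv_i\varepsilon_i$, where $v_i$ does not depend on $y_i$. Since $\E[\varepsilon_j\mid\vec y_{-j}]=0$,
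\[
\E Q^2=\sum_j\E\big[v_j\varepsilon_j\,(Q-Q|_{y_j=1})\big]\le2\sum_j\max_{\vec y}|v_j|\cdot\max_{\vec y}|Q(\vec y)-Q(\vec y^{(j)})| .
\]
For a fixed unit vector $\vec v$, flipping $y_j$ changes $Q$ by at most $2|v_j|+2\lambda\sum_iA_{ij}|v_i|$, so $\E Q^2\le4+4\lambda m$. Summing over an orthonormal basis of the column space of $X$ gives $\E\norm{P\varepsilon}^2\le Cmd$. For $\vec v=\vec f$, a flip changes $Q$ by at most $2+(4+2\lambda)m$, so $\E\ip{\vec f}\varepsilon^2\le Cmn$.

By Markov's inequality and Lemma~\ref{lem:curvature}, with probability at least $1-\delta$,
\[
\sqrt n\norm{P\varepsilon}+|\ip{\vec f}\varepsilon|\le C\sqrt{mnd/\delta}\qquad\text{and}\qquad\norm{F\vec f}^2\ge\tau^2=mn/\Gamma .
\]
Write the maximizer as $(\theta_0+\theta,\beta_0+\beta)$, and set $\Delta=X\theta+\beta\vec f$ and $\mathcal R=\norm{X\theta}/\sqrt n+|\beta|$. As a function of the local fields $\vec h\in[-\lambda,\lambda]^n$, the log-pseudolikelihood is $\sum_i(y_ih_i-\log(2\cosh h_i))$. It is $\cosh^{-2}(\lambda)$-strongly concave, and its gradient at $\vec u$ is $\varepsilon$. By optimality and~\eqref{eq:invert},
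\[
c\,\tau^2\mathcal R^2\le\frac{\norm\Delta^2}{2\cosh^2\lambda}\le\ip\varepsilon\Delta\le C\mathcal R\sqrt{mnd/\delta}.
\]
Therefore $\norm{(\theta,\beta)}\le\mathcal R\le C\Gamma\sqrt{d/(\delta n)}$.
\end{proof}

\section{Projected Gradient Descent}\label{app:gd}

We iterate on the vector of local fields, where the condition number is at most $e^{2\lambda}$ for every $m$.
\begin{enumerate}
\item Compute $\vec f$ and the orthogonal projection $\Pi$ onto the span of $\vec f$ and the columns of $X$.
\item Start from $\vec v_0=0$, and set $\vec v_{k+1}=\Pi\big(\vec v_k-e^{-\lambda}\nabla L(\vec v_k)\big)$ for $C\log n$ steps.
\item Return the $(\theta,\beta)$ for which $X\theta+\beta\vec f$ equals the last iterate.
\end{enumerate}
Each step takes time polynomial in the size of the input.

Let $\hat{\vec v}=X\hat\theta+\hat\beta\vec f$, so that $\Pi\nabla L(\hat{\vec v})=0$. By the mean value theorem in each coordinate,
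\[
\vec v_{k+1}-\hat{\vec v}=\Pi(I-e^{-\lambda}D_k)(\vec v_k-\hat{\vec v}),
\]
where $D_k$ is diagonal with entries in $[e^{-\lambda},e^\lambda]$. Strong convexity and $L(\hat{\vec v})\le L(0)$ give $\norm{\hat{\vec v}}\le2e^\lambda\norm{\nabla L(0)}=2e^\lambda\sqrt n$. Thus
\[
\norm{\vec v_k-\hat{\vec v}}\le2e^\lambda\sqrt n\,(1-e^{-2\lambda})^k .
\]
On the event used in the proof of Theorem~\ref{thm:main}, $\norm{F\vec f}\ge\tau\ge1$. By~\eqref{eq:invert}, after $C\log n$ steps the output is within $n^{-1/2}$ of $(\hat\theta,\hat\beta)$, so it satisfies the bound of the theorem.

\end{document}
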